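# POLYNOMIAL-TIME SURVEY OVERLAP, NEARLY OPTIMAL FOR ALL NEW DESIGNS AND OPTIMAL FOR MOST, WITH INDEPENDENT INITIAL STRATA AND A BOUNDED SAMPLE SIZE PER NEW STRATUM

Claude

*Autonomous unpublished manuscript*

#### Abstract

The transportation problem that maximizes the expected number of primary sampling units (PSUs) carried from an initial sample into a new one can have exponentially many variables. Ernst and Ikeda replaced it by a problem of polynomial size, but their procedure can attain an arbitrarily small fraction of the optimum. We assume, as they did, that the initial strata were sampled independently, and we take the number of PSUs drawn from a new stratum to be a constant.

We give two procedures, both of which preserve the new design exactly. The first deterministically constructs a transportation problem of the same size as that of Ernst and Ikeda. It attains at least $1-\varepsilon$ times the optimal overlap, in time polynomial in the input length and $1/\varepsilon$. The second attains the optimum itself, in time polynomial in the input length and the reciprocal of a nondegeneracy margin. For every initial design, this time is polynomial for all but an inverse-polynomial proportion of the new designs on a sufficiently fine grid.

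Even with two PSUs per new stratum, computing the optimal overlap is #P-hard, and no procedure with polynomial worst-case running time is optimal for all designs unless NP = coNP. Our time bounds have high degree, and the procedures have not been implemented.

KEYWORDS: Approximation scheme; Linear programming; Sample coordination; Smoothed analysis.

## 1. INTRODUCTION

Keyfitz (1951) showed how to revise the selection probabilities in a stratum while keeping its sample PSU as often as possible. Raj (1968) recognized this as a transportation problem. Causey, Cox and Ernst (1985) extended the formulation to arbitrary changes of strata and sample sizes. Their procedure is optimal, but it needs a row for every possible initial sample, and a new stratum with $n$ PSUs can have $2^n$ of these.

Ernst and Ikeda (1994) avoided this growth by conditioning on a small subset of the initial sample. With two PSUs per stratum, their problem has $\left(\binom n2+n+1\right)\binom n2$ variables. It performed well for the Survey of Income and Program Participation. Their theorems, however, guarantee no fixed fraction of the optimum, and they gave examples in which their procedure retains almost no PSUs while the optimal procedure retains almost two.

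This paper shows that the loss can always be made arbitrarily small and can usually be removed. We assume that the initial strata were sampled independently, that PSU definitions are unchanged, and that the number $m$ of PSUs drawn from the new stratum is a constant. The main results are as follows.

1. A transportation problem of the Ernst–Ikeda size that yields at least $1-\varepsilon$ times the optimal overlap can be constructed deterministically, in time polynomial in the input length and $1/\varepsilon$ (Theorem 4.2).
2. The new sample can be drawn with *exactly* the optimal expected overlap, in time polynomial in the input length and $1/\Gamma$. Here $\Gamma$ measures the distance of the new design from degeneracy (Theorem 4.3). On a fine grid of new designs, few have small $\Gamma$ (Theorem 4.4).
3. For $m=2$, no procedure with polynomial worst-case running time is optimal for all designs unless NP = coNP (Theorem 5.1). Some exception in the second result is therefore to be expected.

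To our knowledge, no earlier polynomial-time procedure has either of the first two guarantees for general designs with $m\ge2$. The nearest general result is a randomized approximation with an additive loss, obtainable from matching methods developed outside survey sampling.

Section 2 reviews these methods and the earlier overlap procedures. Section 3 describes the algorithms, Section 4 states their guarantees, and Section 5 gives the hardness results. The longer proofs are in the appendices.

## 2. REVIEW OF EARLIER PROCEDURES

Number the PSUs of a new stratum $1,\ldots,n$. Let $I$ and $N$ be the sets of these PSUs in the initial and new samples. Suppose that $r$ initial strata meet the new stratum, and let $X_\alpha$ be the part of $I$ in the $\alpha$-th of them. We identify $I$ with $(X_1,\ldots,X_r)$. The $X_\alpha$ are independent, and each is specified by a list of its possible values with their positive rational probabilities.

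The new design consists of distinct $m$-element sets $S_1,\ldots,S_M$, where $M\ge2$, and a rational probability vector $\pi=(\pi_1,\ldots,\pi_M)$. Thus $\pi_j$ refers to a whole sample, and it may be zero. A *procedure* is a way of selecting $N$, given $I$, for which $P(N=S_j)=\pi_j$ for all $j$. Its expected overlap is $E|I\cap N|$.

Running times count bit operations in the worst case, except that a draw from an explicit list with rational probabilities counts as one step. The degrees of the polynomials may depend on $m$. Accuracy parameters are reciprocals of positive integers, and $\|\cdot\|$ applied to a vector is the Euclidean norm.

### 2.1 The Optimal Procedure and Its Dual

Causey, Cox and Ernst (1985) maximize $E|I\cap N|$ over all joint distributions with the required marginals. Write $\Omega(w)$ for the maximum when $\pi$ is replaced by a probability vector $w$, and put $\Omega_O=\Omega(\pi)$.

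For a vector $y=(y_1,\ldots,y_M)$ of prices, let

$$\Phi(w,y)=\sum_j w_jy_j+E\max_j\big(|I\cap S_j|-y_j\big).$$

Call an index *admissible* for $I$ and $y$ if it attains the inner maximum. Adding and subtracting the price of the selected set shows that every procedure for $w$ satisfies

$$E|I\cap N|\le\Phi(w,y), \tag{2.1}$$

with equality if and only if it selects only admissible indices. A transportation problem with integer costs has an integer optimal dual solution, so

$$\Omega(w)=\min\big\{\Phi(w,y):y\in\{0,1,\ldots,m\}^M\big\}. \tag{2.2}$$

To obtain this range for $y$, first subtract $\min_j y_j$ from all prices, which leaves $\Phi$ unchanged. The inner maximum is then nonnegative, so lowering a price above $m$ to $m$ does not change that maximum and cannot increase $\Phi$.

### 2.2 The Procedure of Ernst and Ikeda

An *associated set* is a subset $I^*\subset I$ with at most $m$ elements. We allow it to be chosen at random. Put $p_e^*=P(I^*=e)$ for each set $e$ with $|e|\le m$. The reduced-size problem is

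$$\text{maximize }\sum_{e,j}|e\cap S_j|\,x_{ej}\quad\text{subject to}\quad \sum_jx_{ej}=p_e^*,\quad\sum_ex_{ej}=\pi_j,\quad x_{ej}\ge0. \tag{2.3}$$

Let $\Omega_*$ be its optimal value. When $I^*=e$, select $S_j$ with probability $x_{ej}/p_e^*$. This is a procedure, and since $I^*\subset I$, its expected overlap lies between $\Omega_*$ and $\Omega_O$.

For $m=2$, Ernst and Ikeda fix an ordering of the pairs. They take $I^*$ to be the first pair contained in $I$, or $I$ itself if $|I|\le1$. They use the larger coefficients $E(|I\cap S_j|\mid I^*=e)$ in (2.3), so that the optimal value equals their expected overlap $\Omega_R$. Their ordering has a special nested form that permits exact calculation of the $p_e^*$.

Let $\mu_1=P(|I|=1)$ and $\mu_2=P(|I|\ge2)$. When both designs select two PSUs per stratum, their Theorems 4.2 and 4.3 give

$$\lambda'(2\mu_2+\mu_1/2)\le\Omega_R\le\Omega_O\le2\mu_2+\mu_1,$$

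where $\lambda'$ is the minimum of $1$ and certain ratios of new to initial probabilities. In their worst example, the PSUs belong to $I$ independently with probability $c\in(0,1)$, and all new pairs are equally likely. As $n\to\infty$, $\Omega_R\to2c$ while $\Omega_O\to2$.

### 2.3 Later and Related Work

Ernst (1999) surveys overlap procedures. Mach, Reiss and Şchiopu-Kratina (2006) reduce the transportation problem for stratified simple random samples. Matei and Skinner (2009) treat simultaneous selection with prescribed unit inclusion probabilities.

A general way to preserve a marginal distribution is to place the actual observation in a batch of simulated ones and solve a matching problem for the batch. Versions appear in Hartline, Kleinberg and Malekian (2015), Dughmi et al. (2017), Fatras et al. (2020) and Beigi et al. (2025). Applied to overlap, this idea gives a small additive loss without any independence assumption, and we do not claim such a result as new. However, its conditional probabilities depend on the simulation, and a finite batch generally leaves a positive loss. Lee (2027) determines the unavoidable loss for matching single draws when both distributions can only be sampled and the number of draws is capped.

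Taşkesen et al. (2022) prove that optimal transport from a product distribution is #P-hard. Their reduction encodes knapsack weights in the coordinates of two target points. It does not cover the costs $|I\cap S_j|\in\{0,1,2\}$ that arise here for $m=2$.

## 3. THE ALGORITHMS

Both algorithms average over many orderings. The obstacle is that the probabilities generated by a general ordering are hard to calculate exactly, and using estimates in their place would alter the new design. Section 3.1 provides two ways around this obstacle. Sections 3.2 and 3.3 describe the procedures.

### 3.1 Exact Expectations from Approximate Ones

A *local product* is a product of factors with values in $[0,1]$, each depending on at most $m$ of the $X_\alpha$ and given by a rational table. A *local function* is a function of $I$ with values in $[0,1]$ that is given as a sum of local products. Products and averages of local functions are local, as are the functions obtained by fixing some of the $X_\alpha$.

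**Lemma 3.1.** Let $G$ be a local function and let $\delta>0$. Each of the following calculations can be done deterministically, in time polynomial in $1/\delta$ and the lengths of the descriptions of $G$ and the initial design.

(a) One can estimate $EG$ to within $\delta$.

(b) There is a function $G^-$ with $0\le G^-\le G$ and $EG^-\ge EG-\delta$, for which one can calculate exactly both $EG^-$ and any value $G^-(I)$.

(c) There is a function $\widetilde G$ with $E\widetilde G=EG$ and $|\widetilde G(I)-EG|\le\delta$ for every $I$, for which one can calculate any value $\widetilde G(I)$.

*Proof:* See Appendix A.

We call $G^-$ the result of *trimming* $G$. Trimming gives up a little probability in exchange for knowing exactly how much remains.

Part (a) rests on greedy approximation in a Hilbert space (Jones 1992). Its use to compress sums of products in deterministic counting is taken from Yin and Zhang (2026). We apply it one stratum at a time and estimate the required inner products recursively. Part (b) is related to the rejection step of Jerrum, Valiant and Vazirani (1986), although here it is the total accepted probability that is made exact. Part (c) is a martingale control variate of the kind studied by Henderson and Glynn (2002).

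### 3.2 A Reduced-Size Procedure with a Random Associated Set

We begin with the three-PSU example of Ernst and Ikeda. The PSUs belong to $I$ independently with probabilities $.6,.75,.7$. The new probabilities of $\{1,2\},\{1,3\},\{2,3\}$ are $.3,.2,.5$. They found $\Omega_R=1.725$ and $\Omega_O=1.735$.

Suppose instead that the ordering begins with $\{2,3\}$ with probability $58/63$ and with $\{1,3\}$ otherwise. Table 1 then gives a solution of (2.3) with value $1.735$.

Table 1. Values of $p_e^*$ and $x_{ej}$ with a Random Ordering

| $e$ | $p_e^*$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ |
|:-:|:-:|:-:|:-:|:-:|
| $\{1,2\}$ | .135 | .135 | 0 | 0 |
| $\{1,3\}$ | .130 | 0 | .130 | 0 |
| $\{2,3\}$ | .500 | 0 | 0 | .500 |
| $\{1\}$ | .045 | .045 | 0 | 0 |
| $\{2\}$ | .090 | .090 | 0 | 0 |
| $\{3\}$ | .070 | 0 | .070 | 0 |
| $\varnothing$ | .030 | .030 | 0 | 0 |

For the general construction, let $\mathcal E$ be the family of nonempty sets of at most $m$ PSUs, and let $K=|\mathcal E|$. Given $\varepsilon$, put

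$$U=n\max_{1\le t\le n}\min\{P(t\in I),P(t\in N)\},\qquad \delta=\frac{\varepsilon}{(3m+1)nK}.$$

If $U=0$, no overlap is possible and we take $I^*=\varnothing$. Assume that $U>0$.

Put $P_e=P(e\subset I)$ and $a_e=\min\{1,U/P_e\}$, with $a_e=1$ if $P_e=0$. Call $e\in\mathcal E$ *available* if $e\subset I$ and a coin with success probability $a_e$ succeeds. The coins are independent of each other and of $I$. They keep all relevant probabilities at most $U$, which is what yields a relative error bound.

For an ordering $\sigma$ of $\mathcal E$, define the local product

$$G_e^\sigma(I)=\prod_{f\text{ before }e}\big(1-a_f1[f\subset I]\big).$$

The probability that $e$ is the first available set is

$$q_e^\sigma=a_eP_e\,E(G_e^\sigma\mid e\subset I),$$

taken to be zero if $P_e=0$. The $X_\alpha$ remain independent given $e\subset I$, and $a_eP_e\le U$. Lemma 3.1(a) therefore supplies an estimate $\hat q_e^\sigma\in[0,U]$ with

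$$|\hat q_e^\sigma-q_e^\sigma|\le\delta U. \tag{3.1}$$

The orderings are found by projected gradient descent, as in Zinkevich (2003), on prices attached to the sets in $\mathcal E$. Let $H=\lceil(m^2+2K)/\delta\rceil$, $T=H^2$ and $y^1=0$. For $s=1,\ldots,T$, do the following.

1. Let $\sigma_s$ list $\mathcal E$ in nonincreasing order of $y_e^s$.
2. For each $j$, let $e_{js}$ be a nonempty subset of $S_j$ maximizing $|e|-y_e^s$. Put
$$b_e^s=\sum_{j:\,e_{js}=e}\min\{\pi_j,U\}.$$
3. Let $y_e^{s+1}$ be the point of $[0,|e|]$ nearest to $y_e^s-(\hat q_e^{\sigma_s}-b_e^s)/(HU)$.

Let $G_e=T^{-1}\sum_sG_e^{\sigma_s}$. Trim $G_e$ with accuracy $\delta$, using the conditional distribution of $I$ given $e\subset I$. Choose the associated set according to

$$P(I^*=e\mid I)=a_eG_e^-(I),\qquad e\in\mathcal E,\ e\subset I, \tag{3.2}$$

and let $I^*=\varnothing$ with the remaining probability. Then

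$$p_e^*=a_eP_e\,E(G_e^-\mid e\subset I),\qquad p_\varnothing^*=1-\sum_{e\in\mathcal E}p_e^*, \tag{3.3}$$

where $p_e^*=0$ if $P_e=0$. These numbers are known exactly. Finally, solve (2.3) and select $N$ as in Section 2.2.

### 3.3 An Exactly Optimal Procedure

By (2.1), a procedure is optimal if, for some prices, it selects only admissible indices. We first find such a selection rule whose distribution is close to $\pi$. We then correct the distribution by moving probability only among admissible indices.

Let $u_1,\ldots,u_M$ be the unit vectors. Put $d_0=0$, and for $1\le j<M$ put $d_j=u_j-u_M$ and $d_{-j}=-d_j$. The index $k$ ranges over $0,\pm1,\ldots,\pm(M-1)$.

The *margin* $\Gamma=\Gamma(\pi)$ is the largest $\gamma\ge0$ with the following property: for every $j<M$, the segment from $\pi-\gamma d_j$ to $\pi+\gamma d_j$ consists of probability vectors, and $\Omega$ is affine on that segment. The algorithm does not need to know $\Gamma$.

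For given prices $y_1,\ldots,y_M$, an *admissible rule* assigns to each $I$ a probability vector $F(I)$ supported on the admissible indices. For an ordering $\sigma$ of $1,\ldots,M$, let $F^\sigma$ be the rule that selects the first admissible index. Its coordinates are local functions, because

$$F_j^\sigma(I)=\sum_{e\subset S_j}1[I\cap S_j=e]\prod_{i\text{ before }j}1\big[|I\cap S_i|-y_i<|e|-y_j\big]\prod_{i\text{ after }j}1\big[|I\cap S_i|-y_i\le|e|-y_j\big].$$

The algorithm takes a trial value $\gamma>0$ and has four steps. It can report failure only in Steps 1 and 2, which are deterministic and do not use the realized sample $I$.

*Step 1: prices.* Report failure if some $\pi+\gamma d_k$ has a negative coordinate. Otherwise, apply Section 3.2 with $\varepsilon=\gamma/(4m)$ to $\pi$ and to each $\pi+\gamma d_j$, $1\le j<M$. Let $y_j$ be a nearest integer to

$$\big[\Omega_*(\pi+\gamma d_j)-\Omega_*(\pi)\big]/\gamma,$$

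and put $y_M=0$. Admissibility now refers to these prices.

*Step 2: approximate rules.* Put $T=1024M/\gamma^2$. For each $k$, set $w=\pi+\gamma d_k$ and $R_0=0$, and run the following iteration, an instance of the approachability method of Blackwell (1956). For $s=1,\ldots,T$:

- Let $\sigma_s$ list the indices in nonincreasing order of the coordinates of $R_{s-1}$.
- Use Lemma 3.1(a) to find $\hat q^s$ with $\|\hat q^s-EF^{\sigma_s}\|\le1/T$.
- Put $R_s=R_{s-1}+w-\hat q^s$.

Report failure if $\|R_T\|^2>8T$. Otherwise put $F^k=T^{-1}\sum_sF^{\sigma_s}$.

*Step 3: transfers with known means.* For $k\ne0$, trim each product $F_i^0F_j^k$ with accuracy $\gamma/(8M^2)$, and define

$$D^k(I)=\sum_{i,j=1}^M\big(F_i^0F_j^k\big)^-(I)\,(u_j-u_i),\qquad v^k=ED^k. \tag{3.4}$$

The vectors $v^k$ are known exactly.

*Step 4: selection.* Simulate one sample $I'$ from the initial design, independently of $I$. Using Lemma 3.1(c) with accuracy $\gamma/(8M)$, put $Z_j=\widetilde{F_j^0}(I')$ for $j<M$, and put $Z_M=1-\sum_{j<M}Z_j$. By linear programming, find weights $\lambda_k\ge0$, depending only on $I'$, such that

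$$\sum_{k\ne0}\lambda_k=1,\qquad\sum_{k\ne0}\lambda_kv^k=\pi-Z. \tag{3.5}$$

Select the new sample according to the vector

$$F^0(I)+\sum_{k\ne0}\lambda_kD^k(I). \tag{3.6}$$

Appendix C shows that (3.5) always has a solution and that (3.6) is a probability vector. The error $\pi-EF^0$ is never calculated. It is canceled exactly, because $\pi-Z$ is an unbiased estimate of it and is always small enough for the transfers to absorb.

## 4. EXPECTED OVERLAP OF THE NEW PROCEDURES IN RELATION TO THE OPTIMUM

The first theorem shows that the size of the Ernst–Ikeda problem is not the cause of its loss. The representation of selection probabilities by random orderings is classical. It goes back to Edmonds (1970) and is used in auction theory, for example by Cai, Daskalakis and Weinberg (2012).

**Theorem 4.1.** Let $m=2$. There is a distribution on at most $\binom n2$ orderings of the pairs with the following property. If the ordering is drawn from this distribution independently of $I$, and $I^*$ is then defined as by Ernst and Ikeda, then $\Omega_*=\Omega_O$.

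*Proof:* Take an optimal procedure. Let $J=I$ if $|I|\le1$, and otherwise let $J$ be a pair with $I\cap N\subset J\subset I$. For each pair $e$, put $q_e=P(J=e)$, and let $q_e(\sigma)$ be the probability that $e$ is the first pair of $\sigma$ contained in $I$.

Given any real vector $y$, order the pairs by nonincreasing $y_e$. The first pair contained in $I$ then has price at least $y_J$, so $y\cdot q(\sigma)\ge y\cdot q$. By the separation theorem, $q$ is a convex combination of the $q(\sigma)$. All these vectors have coordinate sum $\mu_2$, so by Carathéodory's theorem $\binom n2$ of them suffice.

With this mixture, $I^*$ has the distribution of $J$. The joint distribution of $J$ and $N$ is therefore feasible in (2.3), and its value is $E|J\cap N|=\Omega_O$. ∎

Theorem 4.1 asserts only existence. The next two theorems are the main results. Both assume the setting of Section 2, in particular independent initial strata and constant $m$.

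**Theorem 4.2.** For every new design and every $\varepsilon\in(0,1)$, the algorithm of Section 3.2 satisfies $P(N=S_j)=\pi_j$ for all $j$, and

$$(1-\varepsilon)\,\Omega_O\le\Omega_*\le E|I\cap N|\le\Omega_O.$$

Its transportation problem has $(K+1)M$ variables, which for $m=2$ is at most $\left(\binom n2+n+1\right)\binom n2$. The problem, its value $\Omega_*$, and the probabilities $P(N=S_j\mid I)$ for any given $I$ are calculated exactly and deterministically, in time polynomial in the input length and $1/\varepsilon$.

*Proof:* See Appendix B.

One can compare $\Omega_*$ with $\Omega_R$ before looking at $I$, and use the procedure with the larger value. The expected overlap is then at least $\max\{\Omega_R,(1-\varepsilon)\Omega_O\}$.

**Theorem 4.3.** The algorithm of Section 3.3 runs in time polynomial in the input length and $1/\gamma$.

(a) Whenever it does not report failure,

$$P(N=S_j)=\pi_j\ \text{ for all }j,\qquad E|I\cap N|=\Omega_O.$$

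(b) It does not report failure if $\gamma\le\Gamma$.

Consequently, if $\Gamma>0$, trying $\gamma=1/2,1/4,\ldots$ gives an exactly optimal procedure in time polynomial in the input length and $1/\Gamma$.

*Proof:* See Appendix C.

For example, consider the worst case described in Section 2.2. Take $y=0$ and select uniformly among the admissible pairs. By symmetry this gives the required design. The event $S_j\cup S_M\subset I$ has probability at least $c^4$. On that event both pairs are admissible, and each is selected with probability at least $1/M$. Thus probability up to $c^4/M$ can be moved in either direction between them without losing admissibility. By (2.1), $\Gamma\ge c^4/M$. For fixed $c$, the algorithm is therefore optimal in polynomial time on this family.

The next theorem shows that small margins are rare, both among all designs and near a given one. Part (b) is a smoothed analysis in the sense of Spielman and Teng (2004). Its proof resembles the gap arguments of Beier and Vöcking (2006).

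**Theorem 4.4.** Fix any initial design, the sets $S_1,\ldots,S_M$, a positive integer $Q$ and a number $t>0$.

(a) Among the probability vectors $\pi$ whose coordinates are multiples of $1/Q$, the proportion with $\Gamma(\pi)<t$ is at most

$$2(m+1)(M-1)^2(2t+1/Q).$$

(b) Let $\rho$ be a positive multiple of $1/Q$, and fix $\pi^0$. Let $\pi=\pi^0+\sum_{j<M}\xi_jd_j$, where the $\xi_j$ are independent and uniform on the multiples of $1/Q$ in $[-\rho,\rho]$. If all possible values of $\pi$ are probability vectors, then

$$P(\Gamma(\pi)<t)\le(m+1)(M-1)(2t+1/Q)/\rho.$$

*Proof:* See Appendix D.

In particular, let $0<\eta<1$ and $Q\ge4(m+1)M^2/\eta$, and take $t=\eta/[8(m+1)M^2]$ in (a). For all but a proportion $\eta$ of the new designs on the grid, the optimum is then attained in time polynomial in the input length and $1/\eta$. If the trial values fall below $t/2$ without success, one can stop and use Theorem 4.2. This choice does not depend on $I$, so the new design is preserved in either case.

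## 5. LIMITS ON FURTHER IMPROVEMENT

**Theorem 5.1.** Let $m=2$, and suppose that all the PSUs of the new stratum come from different initial strata. Initial inclusion probabilities of zero are allowed.

(a) Calculating $\Omega_O$ is #P-hard. If $\Omega_O$ can be approximated deterministically to relative error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, then every #P function can be calculated in polynomial time.

(b) If a randomized algorithm with polynomial worst-case running time implements an optimal procedure for every such problem, then NP = coNP.

*Proof:* See Appendix E.

Under the usual complexity assumptions, then, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ in Theorem 4.2, and the dependence on $\Gamma$ cannot simply be dropped from Theorem 4.3. Part (a) does not conflict with Theorem 4.3, whose algorithm attains $\Omega_O$ without calculating it.

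In summary, with independent initial strata and constant $m$, polynomial time suffices for any fixed fraction below one of the optimal overlap, and for the optimum itself when the margin is at least inverse polynomial. These are theoretical guarantees. The degrees of our time bounds are large and grow quickly with $m$, and we have not tested the algorithms on survey data. The results do not cover dependent initial strata or redefined PSUs.

## APPENDIX A: PROOF OF LEMMA 3.1

A *prefix* of length $t$ is a possible value $z$ of $(X_1,\ldots,X_t)$. Write $V(z)=E(G\mid z)$.

*Proof of (a).* After dividing $\delta$ by the number of terms, we may assume that $G$ is a single local product. Say that it has order $k$ if each factor depends on at most $k$ variables. We use induction on $k\le m$. For $k=1$, independence gives $EG$ exactly.

Let $k\ge2$ and $L=\lceil2r^2/\delta^2\rceil$. For $t=0,\ldots,r$, we construct a list of $L$ prefixes of length $t$, with repetitions allowed. The average of $V$ over the list will change by at most $\delta/r$ at each step. The first list consists of empty prefixes and has average $EG$. On the last list $V=G$, so its average can be calculated and is the required estimate.

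Suppose that the list for $t-1$ is given. Let $\nu$ be the distribution obtained by choosing a member uniformly and appending an independent value of $X_t$. The support of $\nu$ has polynomial size, and $\sum_z\nu(z)V(z)$ equals the average over the given list.

For $z$ in this support, let $\phi_z$ be the product of the factors involving at least one of $X_1,\ldots,X_t$, with $z$ substituted. It is a local product of order $k-1$ in $X_{t+1},\ldots,X_r$. Let $\psi$ be the product of the other factors, which does not depend on $z$. With the inner product $\langle f,g\rangle=E(fg)$ and its norm,

$$V(z)=\langle\phi_z,\psi\rangle,\qquad\|\psi\|\le1.$$

Each product $\phi_z\phi_{z'}$ also has order $k-1$. By induction, we can estimate all the $\langle\phi_z,\phi_{z'}\rangle$ to within $1/(4L)$.

Put $\bar\phi=\sum_z\nu(z)\phi_z$. Having chosen $z_1,\ldots,z_\ell$, where $0\le\ell<L$, put

$$W_\ell=\sum_{i\le\ell}(\phi_{z_i}-\bar\phi).$$

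This is a combination of the $\phi_z$ whose coefficients have total absolute value at most $2\ell$. We can therefore estimate each $\langle W_\ell,\phi_z\rangle$ to within $\ell/(2L)$. Let $z_{\ell+1}$ minimize the estimate. Since a minimum is at most an average,

$$\langle W_\ell,\phi_{z_{\ell+1}}-\bar\phi\rangle\le\ell/L.$$

Also $|\phi_z-\bar\phi|\le1$ everywhere. Hence

$$\|W_{\ell+1}\|^2\le\|W_\ell\|^2+2\ell/L+1,$$

and summing gives $\|W_L\|^2\le2L$. The average of $V$ over $z_1,\ldots,z_L$ thus differs from the previous average by

$$|\langle W_L,\psi\rangle|/L\le\sqrt{2/L}\le\delta/r.$$

There are polynomially many recursive calls, each with inverse-polynomial accuracy, and the depth of the recursion is at most $m$. Each call returns either an exact expectation of order one or an average of values of a local product. All the numbers therefore have polynomial bit length.

*Proof of (b).* Put $\kappa=\delta/(2r+1)$. For each prefix $z$, let $v(z)$ be the estimate of $V(z)$ to within $\kappa$ given by (a), with $v(z)=G(z)$ at length $r$. The algorithm in (a) is deterministic, so $v$ is a fixed function that can be evaluated when needed.

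For a function $f$ on prefixes and a prefix $z$ of length $t<r$, write $\bar f(z)=Ef(z,X_{t+1})$. This is a sum over one input list. Since $\bar V=V$,

$$|\bar v(z)-v(z)|\le2\kappa. \tag{A.1}$$

For a prefix of length $t$, define

$$s(z)=\max\{0,\ v(z)-2\kappa(r-t)\}.$$

For $t<r$, (A.1) gives

$$\bar s(z)\ge\max\{0,\ \bar v(z)-2\kappa(r-t-1)\}\ge s(z).$$

Hence $\theta(z)=s(z)/\bar s(z)$, with $0/0=0$, lies in $[0,1]$. Put

$$G^-(I)=G(I)\prod_{t=0}^{r-1}\theta(X_1,\ldots,X_t).$$

Then $0\le G^-\le G$. We claim that for a prefix $z$ of length $t$,

$$E\Big(G\prod_{i=t}^{r-1}\theta(X_1,\ldots,X_i)\ \Big|\ z\Big)=s(z).$$

For $t=r$, both sides equal $G(z)$. If the claim holds for $t+1$, the left side for $t$ is $\theta(z)\bar s(z)=s(z)$, which proves the claim. Taking $t=0$ gives

$$EG^-=s(\varnothing)\ge EG-(2r+1)\kappa=EG-\delta.$$

Both $s(\varnothing)$ and $G^-(I)$ are obtained from polynomially many values of $v$.

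*Proof of (c).* Put

$$\widetilde G(I)=v(\varnothing)+\sum_{t=0}^{r-1}\big[\bar v(X_1,\ldots,X_t)-v(X_1,\ldots,X_t)\big].$$

Since $E\bar v(X_1,\ldots,X_t)=Ev(X_1,\ldots,X_{t+1})$, the expectations telescope, giving $E\widetilde G=EG$. By (A.1), $|\widetilde G(I)-EG|\le\kappa+2r\kappa=\delta$. ∎

## APPENDIX B: PROOF OF THEOREM 4.2

*Validity and running time.* For $e\subset I$, the number $a_eG_e^\sigma(I)$ is the conditional probability that $e$ is the first available set. These numbers sum to at most one, and averaging and trimming preserve that bound. Thus (3.2) defines an associated set, with distribution (3.3). By Section 2.2, the design is preserved and $\Omega_*\le E|I\cap N|\le\Omega_O$.

The numbers $K$, $T$ and $1/\delta$ are polynomially bounded. Each estimate $\hat q^{\sigma_s}$ depends on earlier iterations only through an ordering, so bit lengths remain polynomial. Lemma 3.1 and polynomial-time linear programming give the time bound, since

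$$P(N=S_j\mid I)=\sum_{e:\,p_e^*>0}P(I^*=e\mid I)\,x_{ej}/p_e^*.$$

It remains to prove the lower bound on $\Omega_*$.

*The size of $U$.* We have

$$U/n\le\Omega_O\le U. \tag{B.1}$$

The upper bound holds because $P(t\in I\cap N)\le\min\{P(t\in I),P(t\in N)\}$ for every PSU $t$. For the lower bound, take the $t$ for which this minimum is largest. Couple the indicators of $t\in I$ and $t\in N$ so as to attain it, and then draw each sample conditionally on its indicator.

*Comparison with an optimal procedure.* Fix an optimal procedure and put $q_e^\circ=P(I\cap N=e)$ for $e\in\mathcal E$. With $c_e=|e|$, we have $c\cdot q^\circ=\Omega_O$. For every $\mathcal A\subset\mathcal E$,

$$\sum_{e\in\mathcal A}q_e^\circ\le P(\text{some member of }\mathcal A\text{ is available}). \tag{B.2}$$

If $a_e=1$ throughout $\mathcal A$, this follows from $I\cap N\subset I$. Otherwise some member is available with probability $a_eP_e=U$, while the left side is at most $\Omega_O\le U$.

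When $\mathcal A$ is an initial segment of $\sigma_s$, the right side of (B.2) equals $\sum_{e\in\mathcal A}q_e^{\sigma_s}$. The vector $y^s$ is nonnegative and nonincreasing along $\sigma_s$, so it is a nonnegative combination of the indicators of these segments. Therefore

$$y^s\cdot q^{\sigma_s}\ge y^s\cdot q^\circ. \tag{B.3}$$

Under the optimal procedure, the event that $N=S_j$ and $I\cap N\ne\varnothing$ has probability at most $\min\{\pi_j,U\}$. On this event, the value of $|e|-y_e^s$ at $e=I\cap N$ is at most its value at $e_{js}$, which is nonnegative. Summing over $j$ gives

$$(c-y^s)\cdot b^s\ge(c-y^s)\cdot q^\circ. \tag{B.4}$$

Put $g^s=(\hat q^{\sigma_s}-b^s)/U$. Adding (B.3) and (B.4) and using (3.1), we obtain

$$c\cdot b^s+U\,y^s\cdot g^s\ge\Omega_O-mK\delta U. \tag{B.5}$$

*Averaging over the iterations.* We have $\|g^s\|\le K+M\le2K$. Let $y$ be any vector with $0\le y_e\le|e|$ for all $e$. Projection onto this box does not increase the distance from $y$, so

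$$\|y^{s+1}-y\|^2\le\|y^s-y\|^2-\frac2H\,g^s\cdot(y^s-y)+\frac{4K^2}{H^2}.$$

Summing, and using $T=H^2$ and $\|y^1-y\|^2\le m^2K$, gives

$$\frac1T\sum_sg^s\cdot(y^s-y)\le\frac{m^2K+4K^2}{2H}\le K\delta. \tag{B.6}$$

Let $\bar q$ and $\bar b$ be the averages of the $\hat q^{\sigma_s}$ and the $b^s$. By (B.5) and (B.6),

$$c\cdot\bar b+y\cdot(\bar q-\bar b)\ge\Omega_O-(m+1)K\delta U.$$

Choose $y_e=|e|$ when $\bar q_e\le\bar b_e$, and $y_e=0$ otherwise. The left side becomes $\sum_e|e|\min\{\bar q_e,\bar b_e\}$. By (3.1), (3.3) and Lemma 3.1(b), $p_e^*\ge\bar q_e-2\delta U$. Hence, using (B.1),

$$\sum_{e\in\mathcal E}|e|\min\{p_e^*,\bar b_e\}\ge\Omega_O-(3m+1)K\delta U=\Omega_O-\varepsilon U/n\ge(1-\varepsilon)\Omega_O. \tag{B.7}$$

*A feasible table.* Place in cell $(e,j)$ the amount

$$\min\{\pi_j,U\}\cdot\frac{|\{s:e_{js}=e\}|}{T}.$$

Row $e$ has total $\bar b_e$, column $j$ has total at most $\pi_j$, and only cells with $e\subset S_j$ are used. Scale down each row whose total exceeds $p_e^*$ so that its total is $p_e^*$. The objective in (2.3) now equals the left side of (B.7).

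The remaining row deficits, including that of the row $\varnothing$, have the same sum as the remaining column deficits. The table can therefore be completed to a feasible one by adding nonnegative amounts. This cannot decrease the objective, so $\Omega_*\ge(1-\varepsilon)\Omega_O$. ∎

## APPENDIX C: PROOF OF THEOREM 4.3

Each $F_j^k$ is a sum of at most $2^mT$ local products, so each $F_i^0F_j^k$ has a description of polynomial length. The time bound follows from Theorem 4.2, Lemma 3.1 and polynomial-time linear programming.

*Proof of (a).* Every vector $z$ with coordinate sum zero can be written as $z=\sum_{j<M}z_jd_j$. On this subspace use the norm

$$\|z\|_d=\sum_{j<M}|z_j|\le\sqrt M\,\|z\|.$$

Since Step 2 did not fail,

$$\|EF^k-\pi-\gamma d_k\|\le\sqrt{8/T}+1/T\le4/\sqrt T.$$

By the choice of $T$,

$$\|EF^k-\pi-\gamma d_k\|_d\le\gamma/8\quad\text{for every }k. \tag{C.1}$$

We first show that (3.5) has a solution. Without trimming, the sum in (3.4) would be

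$$\sum_{i,j}F_i^0F_j^k(u_j-u_i)=F^k-F^0.$$

Since $\|u_j-u_i\|_d\le2$, trimming changes its expectation by at most $2M^2\cdot\gamma/(8M^2)=\gamma/4$ in this norm. Together with (C.1), this gives

$$\|v^k-\gamma d_k\|_d\le\gamma/2,\qquad k\ne0. \tag{C.2}$$

Lemma 3.1(c) and (C.1) give, for every $I'$,

$$\|\pi-Z\|_d\le\|\pi-EF^0\|_d+\|EF^0-Z\|_d\le\gamma/4. \tag{C.3}$$

Let $\ell$ be a nonzero linear functional on the subspace, multiplied by a positive constant so that $\max_{j<M}|\ell(d_j)|=1$. Then $|\ell(z)|\le\|z\|_d$ for all $z$, and $\ell(d_k)=1$ for some $k\ne0$. For this $k$, (C.2) and (C.3) give

$$\ell(v^k)\ge\gamma/2>\ell(\pi-Z).$$

No hyperplane therefore separates $\pi-Z$ from the convex hull of the $v^k$, so (3.5) is solvable.

Next we show that $F^0+D^k$ is an admissible rule. Its coordinates sum to one. The total amount subtracted from coordinate $i$ in (3.4) is at most $\sum_jF_i^0F_j^k=F_i^0$, so the coordinates are nonnegative. An amount is added to coordinate $j$ only if $F_j^k(I)>0$, in which case $j$ is admissible. Thus $F^0+D^k$ is admissible, and so is the convex combination (3.6), for every $I'$.

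Finally, $I'$ is independent of $I$, and the weights depend only on $I'$. By (3.5), the conditional distribution of the selected index given $I'$ is

$$EF^0+\sum_{k\ne0}\lambda_kv^k=EF^0+\pi-Z.$$

Since $EZ=EF^0$, its unconditional distribution is $\pi$. Only admissible indices are selected, so (2.1) gives $E|I\cap N|=\Phi(\pi,y)\ge\Omega_O$. The procedure is therefore optimal.

*Proof of (b).* Suppose that $0<\gamma\le\Gamma$. Then all the $\pi+\gamma d_k$ are probability vectors. By (2.2), there is an integer vector $y^\circ$ with $\Phi(\pi,y^\circ)=\Omega_O$. After subtracting a constant, we may assume that $y_M^\circ=0$.

For $j<M$, the function

$$t\mapsto\Phi(\pi+td_j,y^\circ)-\Omega(\pi+td_j)$$

is affine and nonnegative on $[-\gamma,\gamma]$, and it vanishes at zero. It therefore vanishes throughout, so

$$\Omega(\pi+td_j)=\Phi(\pi+td_j,y^\circ)=\Omega_O+ty_j^\circ,\qquad|t|\le\gamma. \tag{C.4}$$

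Since $\Omega\le m$, Theorem 4.2 shows that each $\Omega_*$ in Step 1 falls short of the corresponding $\Omega$ by an amount in $[0,\gamma/4]$. The quotient in that step is thus within $1/4$ of $y_j^\circ$, and $y=y^\circ$.

Let $w=\pi+\gamma d_k$. By (C.4) and the equality condition in (2.1), an optimal procedure for $w$ is an admissible rule with expectation $w$. For every $I$, the rule $F^{\sigma_s}$ selects an admissible index with the largest coordinate of $R_{s-1}$. Hence

$$R_{s-1}\cdot(w-EF^{\sigma_s})\le0.$$

Moreover, $\|w-\hat q^s\|\le\sqrt2+1/T\le2$ for all $s$, so $\|R_{s-1}\|\le2T$. It follows that

$$\|R_s\|^2\le\|R_{s-1}\|^2+2\|R_{s-1}\|/T+4\le\|R_{s-1}\|^2+8.$$

Thus $\|R_T\|^2\le8T$, and Step 2 does not fail.

For the last assertion of the theorem, note that $\Gamma\le1/2$. The first trial value not exceeding $\Gamma$ is therefore greater than $\Gamma/2$. ∎

## APPENDIX D: PROOF OF THEOREM 4.4

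Fix $j<M$ and a line parallel to $d_j$, parametrized by its $j$-th coordinate. The probability vectors on the line form a segment. By (2.2), $\Omega$ is concave and piecewise affine on this segment, with slopes of the form $y_j-y_M\in\{-m,\ldots,m\}$. It therefore has at most $2m$ breakpoints. Call the breakpoints and the two endpoints *special*.

If $\Gamma(\pi)<t$, then for some $j$ the point $\pi$ is within $t$ of a special point on its line parallel to $d_j$. In both parts of the theorem, the possible values of $\pi$ on a line are spaced $1/Q$ apart. At most

$$(2m+2)(2tQ+1) \tag{D.1}$$

of them are within $t$ of a special point.

In (a) there are $\binom{Q+M-1}{M-1}$ vectors, and for each $j$ they lie on $\binom{Q+M-2}{M-2}$ lines. The ratio of lines to vectors is $(M-1)/(Q+M-1)\le(M-1)/Q$. Multiplying by (D.1) and summing over the $M-1$ values of $j$ proves (a).

In (b), condition on all the $\xi_i$ with $i\ne j$. Then $\pi$ is uniform on $2\rho Q+1$ points of one line. Dividing (D.1) by $2\rho Q$ and summing over $j$ proves (b). ∎

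## APPENDIX E: PROOF OF THEOREM 5.1

We use two standard results. Counting the independent sets of a graph, or equivalently the satisfying assignments of a monotone 2-CNF formula, is #P-complete (Valiant 1979). Deciding whether a graph has an independent set of a given size is NP-complete (Karp 1972).

Take a graph with $g\ge2$ vertices and edges $e_1,\ldots,e_k$. Put $\beta=2^{g+1}+1$, $p=1/\beta$ and $h=\beta^{-g}$. Make each vertex a PSU that belongs to $I$ independently with probability $p$. Add a pair $e_0$ of two further PSUs that never belong to $I$.

Let $q_i$ be the probability that $e_i$ is the first of $e_1,\ldots,e_k$ contained in $I$. It is a multiple of $h$, and $h\le q_i\le p^2$. If $n_s$ is the number of independent sets of size $s$, then

$$\beta^g\Big(1-\sum_{i=1}^kq_i\Big)=\sum_{s=0}^gn_s(\beta-1)^{g-s}. \tag{E.1}$$

Since $n_s\le2^g<\beta-1$, the $n_s$ are the digits of this integer in base $\beta-1$. They can therefore be read off once the $q_i$ are known.

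Suppose that $q_1,\ldots,q_{i-1}$ are known, and let $0<\theta\le2p^2$. Consider the new design that gives probability $q_\ell$ to $e_\ell$ for $1\le\ell<i$, probability $\theta$ to $e_i$, and the remainder to $e_0$. The remainder is positive because $(k+1)p^2<1$. Define the events

$$A=\{N\ne e_0\},\qquad B=\{I\text{ contains one of }e_1,\ldots,e_i\},\qquad C=\{N\subset I\}.$$

For every procedure, $C\subset A\cap B$ and $|I\cap N|\le1_A+1_C$. Also $P(A)-P(B)=\theta-q_i$. We claim that

$$\Omega_O=P(A)+\min\{P(A),P(B)\}. \tag{E.2}$$

The upper bound follows from the preceding remarks. To attain it, select on $B$ the first edge contained in $I$, except that if this edge is $e_i$, select it only with probability $\min\{1,\theta/q_i\}$. If $\theta>q_i$, take the missing probability for $e_i$ from the event $I=\{v\}$, where $v$ is a fixed endpoint of $e_i$. This is possible because

$$P(I=\{v\})=p(1-p)^{g-1}\ge p/2\ge2p^2.$$

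In all remaining cases select $e_0$. This procedure has $|I\cap N|=1_A+1_C$ and $P(C)=\min\{P(A),P(B)\}$, which proves (E.2).

*Proof of (a).* With $\theta=p^2$, (E.2) reads

$$\Omega_O=2\sum_{\ell<i}q_\ell+p^2+q_i.$$

Thus $k$ successive evaluations of $\Omega_O$, on inputs of polynomial length, determine all the $q_i$ and hence the number of independent sets. Each of these values of $\Omega_O$ is a multiple of $h$ and is at most $2$. It can therefore be recovered by rounding an approximation with relative error $\varepsilon=h/8$, for which $\log(1/\varepsilon)=O(g^2)$.

*Proof of (b).* By (E.2), every optimal procedure has $P(C)=\min\{P(A),P(B)\}$. Consequently,

$$P(A\setminus C)>0\iff\theta>q_i,\qquad P(B\setminus C)>0\iff\theta<q_i. \tag{E.3}$$

Suppose that the algorithm in (b) exists. Then either event in (E.3) has positive probability if and only if it has a certificate of polynomial length. The certificate consists of a possible value of $I$ and a sequence of possible outcomes of the algorithm's draws that together produce the event.

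A nondeterministic machine now treats $i=1,\ldots,k$ in turn. It guesses a multiple $q'$ of $h$ in $[h,p^2]$. It then guesses and checks a certificate for $A\setminus C$ with $\theta=q'+h/2$, and one for $B\setminus C$ with $\theta=q'-h/2$. By (E.3), both certificates exist if and only if $q'=q_i$.

Some computation path passes all the checks, and every such path has found the correct $q_1,\ldots,q_k$. By (E.1), the machine can then verify that the graph has no independent set of a given size. This coNP-complete problem is therefore in NP, so NP = coNP. ∎
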